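\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hol}{\mathcal{C}^\alpha}
\newcommand{\Op}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\Log}{Log}

\title[A Short Proof of Analytic Dependence]{A Short Proof of Analytic Dependence for Strongly Irreducible and Proximal Random Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

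\begin{abstract}
We give a short, self-contained proof of a theorem of Chalhoub, Goverse, Lamb and Rasmussen on i.i.d.\ products of matrices from a compact subset of $GL(d,\R)$. Near a law with strongly irreducible and proximal support, the Lyapunov moment function (for small arguments), its derivatives at zero, and the projective stationary measure (as a functional on H\"older functions) are analytic in the law for the total variation norm. We derive contraction on average directly from the hypotheses, using Doob's inequality and two stopping times. The analytic statements then follow from a single application of Banach's fixed point theorem.
\end{abstract}
\maketitle

\section{Introduction}

Under a logarithmic moment condition, a product of independent invertible matrices with common law $\mu$ grows at a deterministic exponential rate, the top Lyapunov exponent $\lambda_\mu$ \cite{FK}. Its fluctuations are described by the Lyapunov moment function $\Lambda_\mu(q)$, and the directions it produces by a stationary measure $\nu_\mu$ on projective space. This paper concerns the dependence of these objects on $\mu$.

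Ruelle \cite{Ruelle} proved that the exponent of a cone-preserving product is analytic in the matrices. Peres \cite{Peres} proved that, for a finitely supported law, a simple top exponent is analytic in the positive weights; see \cite{Thiam} for quantitative versions. Amorim, Dur\~aes and Melo \cite{ADM} obtained analyticity in total variation among laws on a fixed compact set, near a quasi-irreducible law with simple top exponent. Assuming strong irreducibility and proximality, Chalhoub, Goverse, Lamb and Rasmussen \cite{CGLR} extended this to $\Lambda_\mu(q)$ for small $q$, to all its derivatives at zero, and to $\nu_\mu$.

The proof in \cite{CGLR} has two layers. The first is the spectral gap of the twisted Koopman operator, quoted from \cite[Theorem V.4.3]{BL}. It rests on Le Page's contraction estimate \cite{LePage}. That estimate is usually deduced from the Guivarc'h--Raugi theorem on simplicity of the top exponent \cite{GR} and a law of large numbers that is uniform in the initial direction. Simplicity is also the starting point of the recent contraction results in \cite{BM}, while \cite{Peneau} obtains contraction without moment assumptions through the pivoting technique. The second layer is Kato's perturbation theory \cite{Kato}, developed with Riesz projections for a Banach parameter and applied to the operator and to its adjoint.

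We shorten both layers, and quote no theorem on random matrices or on spectra. For the first, Doob's inequality shows that, with probability at least $1/2$, a given vector keeps up with the norm of the product for all time, within a constant factor. Restarting at each failure bounds the expected logarithmic loss by a constant. It then suffices to wait until the product is close enough to rank one to outweigh that constant. No Lyapunov exponent, ergodic theorem or martingale limit enters. For the second, we let the operator act on functionals of total mass one and renormalise. This map is a contraction, and its fixed point gives both $\Lambda_\mu(q)$ and $\nu_\mu$. The iteration also identifies the analytic functions with the limits that define them, without any need to check that nearby laws inherit the hypotheses.

The ingredients have precedents. Lemma \ref{lem:hyper} and the martingale in Lemma \ref{lem:defect} are Furstenberg's \cite{Furstenberg}. The restart is the John--Nirenberg argument \cite{JN}; its closest relative for random walks is Maher's proof of exponential decay of shadows in hyperbolic spaces \cite{Maher}. The passage from a logarithmic to a H\"older estimate is Le Page's. Replacing contour integrals by the implicit function theorem goes back to Rosenbloom \cite{Rosenbloom}; see Kloeckner \cite{Kloeckner}. Normalised iterations underlie Rugh's complex cones \cite{Rugh} and the graph transform in \cite{CDK}, and uniform limits of analytic iterates are used in \cite{Peres,ADM}. Our contribution is the short route through these ideas, chiefly Lemmas \ref{lem:defect} and \ref{lem:negative}. It uses compactness of the support, which is assumed in \cite{CGLR} but not in Le Page's theorem.

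\section{Set-up and Statement of the Main Result}

Fix a compact set $S\subset GL(d,\R)$. We use the Euclidean norm and its operator norm, and put $\eta=\max_{A\in S}\max\{\|A\|,\|A^{-1}\|\}\geq1$. Let $M(S)$ be the Banach space of complex Borel measures on $S$ with the total variation norm, and $P(S)$ the subset of probability measures. For $\mu\in P(S)$, the matrices $\omega_1,\omega_2,\dots$ are independent with law $\mu$ under $\Prob_\mu$. We write $L_n=\omega_n\cdots\omega_1$, with $L_0=I$.

\begin{definition}
A set $W\subset GL(d,\R)$ is \emph{proximal} if some finite product of its elements has an algebraically simple eigenvalue that exceeds all the others in modulus. It is \emph{strongly irreducible} if no finite nonempty union of nonzero proper subspaces is preserved by all its elements.
\end{definition}

Points of the projective space $X=\mathbf P(\R^d)$ are represented by unit vectors. The action is $g\cdot x=gx/\|gx\|$ and the distance is $\delta(x,y)=\|x\wedge y\|\leq 1$. Let $\Hol$ be the space of complex $\alpha$-H\"older functions on $X$. For $q\in\C$ and $\mu\in M(S)$, the \emph{twisted Koopman operator} is
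\[
\Op_{q,\mu}f(x)=\int_S\|Ax\|^q f(A\cdot x)\,d\mu(A).
\]
For a functional $\ell$ and an operator $\Op$ we write $\ell\Op=\ell\circ\Op$. When $\mu\in P(S)$, a probability measure $\nu$ on $X$ is \emph{$\mu$-stationary} if $\nu\Op_{0,\mu}=\nu$. Such a measure exists by the Krylov--Bogolyubov argument.

The \emph{Lyapunov moment function} is
\begin{equation}\label{eq:Lambda}
\Lambda_\mu(q)=\lim_{n\to\infty}\frac1n\ln \Op_{q,\mu}^n\one(x),
\qquad
\Op_{q,\mu}^n\one(x)=\int_{S^n}\|L_nx\|^q\,d\mu^{\otimes n}.
\end{equation}
For $\mu\in P(S)$, the top exponent and the asymptotic variance are
\[
\lambda_\mu=\lim_{n\to\infty}\frac1n\E_\mu\ln\|L_n\|,
\qquad
\sigma_\mu^2=\lim_{n\to\infty}\frac1n\E_\mu\big[(\ln\|L_n\|-n\lambda_\mu)^2\big].
\]
\emph{Analytic} always means Fr\'echet holomorphic. The following is \cite[Theorem 2.6]{CGLR}.

\begin{theorem}\label{thm:main}
Let $S\subset GL(d,\R)$ be compact, let $\mu_0\in P(S)$ have strongly irreducible and proximal support, and let $0<\alpha<1$. There are open balls $U_q\subset\C$ about $0$ and $U_\mu\subset M(S)$ about $\mu_0$ with the following properties.
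\begin{enumerate}
\item On $U_q\times U_\mu$ the limit \eqref{eq:Lambda} exists, is independent of $x$, and is analytic in $(q,\mu)$.
\item For each $k\in\mathbb N$, the map $\mu\mapsto\Lambda_\mu^{(k)}(0)$ is analytic on $U_\mu$. If $\mu\in U_\mu\cap P(S)$, then $\Lambda_\mu'(0)=\lambda_\mu$ and $\Lambda_\mu''(0)=\sigma_\mu^2$.
\item There is an analytic map $\mu\mapsto\nu_\mu$ from $U_\mu$ to $(\Hol)^*$ with $\nu_\mu(\one)=1$ and $\nu_\mu\Op_{0,\mu}=\mu(S)\nu_\mu$. If $\mu\in U_\mu\cap P(S)$, then $\nu_\mu$ is the unique $\mu$-stationary probability measure on $X$.
\end{enumerate}
\end{theorem}

In (1) we prove that $\Op^n_{q,\mu}\one(x)$ does not vanish, and $\ln$ denotes its continuous logarithm on $U_q\times U_\mu$ that is zero at $(0,\mu_0)$. For real $q$ and $\mu\in P(S)$ this is the real logarithm.

In \cite{CGLR}, directions are written as points of $\mathbb S^{d-1}$. Uniqueness has to be read projectively, since positive matrices have a stationary measure in each of two opposite cones. To obtain (3) with values in $\Hol(\mathbb S^{d-1})^*$, apply $\nu_\mu$ to the even part $(f(v)+f(-v))/2$ of $f$. Taking the even part is bounded and commutes with $\Op_{0,\mu}$. For $\mu\in U_\mu\cap P(S)$ the result is the unique symmetric stationary probability measure on the sphere.

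Section \ref{sec:prelim} proves contraction on average, and Section \ref{sec:operator} draws the consequences for $\Op_{q,\mu}$. The fixed point argument is in Section \ref{sec:proof}.

\section{Preliminaries: Contraction on Average}\label{sec:prelim}

In this section $\Prob$ and $\E$ refer to $\mu_0$, whose support $W$ is strongly irreducible and proximal. We prove Le Page's estimate in the following one-step form.

\begin{proposition}\label{prop:contraction}
For every sufficiently small $\alpha>0$ there are $\theta\in(0,1)$ and a metric $\Delta\leq1$ on $X$, bounded above and below by positive multiples of $\delta^\alpha$, such that
\[
\int_S\Delta(A\cdot x,A\cdot y)\,d\mu_0(A)\leq\theta\,\Delta(x,y)\qquad(x,y\in X).
\]
\end{proposition}

This is trivial for $d=1$, so assume $d\geq2$. For $g\in GL(d,\R)$ and $x\in X$ put
\[
D(g,x)=\ln\frac{\|g\|}{\|gx\|}\geq0,
\qquad
\gamma(g,x)=\ln\frac{\|\wedge^2g\|}{\|gx\|^2}\leq 2D(g,x).
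\]
Both functions satisfy
\begin{equation}\label{eq:sub}
F(gh,x)\leq F(g,h\cdot x)+F(h,x).
\end{equation}
By the singular value decomposition, each $g$ has a unit vector $v_g$ with
\begin{equation}\label{eq:svd}
\|gx\|\geq\|g\|\,|\langle v_g,x\rangle|\qquad(x\in X).
\end{equation}
Let $\xi$ be a probability measure on $X$ that is stationary for the transposed matrices, that is, $\xi=\int (A^T)_*\xi\,d\mu_0(A)$.

\begin{lemma}[Furstenberg]\label{lem:hyper}
There is $\varepsilon\in(0,1)$ such that $\xi\{y:|\langle x,y\rangle|\leq\varepsilon\}\leq1/3$ for all $x\in X$.
\end{lemma}

\begin{proof}
Suppose that some proper subspace has positive $\xi$-mass, and let $r$ be the least dimension of such a subspace. Distinct $r$-dimensional subspaces meet in null sets, so those of largest mass form a finite nonempty family $\mathcal V$. For $V\in\mathcal V$, the identity $\xi(V)=\int\xi((A^T)^{-1}V)\,d\mu_0(A)$ forces $(A^T)^{-1}V\in\mathcal V$ for almost every $A$. This is a closed condition, so it holds for all $A\in W$. Since $((A^T)^{-1}V)^\perp=AV^\perp$, every $A\in W$ permutes the spaces $V^\perp$, contradicting strong irreducibility.

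If the lemma failed, there would be unit vectors $x_j\to x$ with $\xi\{y:|\langle x_j,y\rangle|\leq1/j\}>1/3$. In the limit $\xi(x^\perp)\geq1/3$, which we have just excluded.
\end{proof}

\begin{lemma}\label{lem:defect}
There is $M<\infty$ such that $\E\sup_{n\geq0}D(L_n,x)\leq M$ for all $x\in X$.
\end{lemma}

\begin{proof}
Fix $x$. Since $L_{n+1}^T=L_n^T\omega_{n+1}^T$ and $\xi$ is stationary,
\[
u_n=\xi\{y:|\langle x,L_n^T\cdot y\rangle|\leq\varepsilon\}
\]
is a nonnegative martingale, and $u_0\leq1/3$. Let $\tau\geq 1$ be the first time at which $\|L_nx\|\leq\varepsilon^2\|L_n\|$. By \eqref{eq:svd} and Lemma \ref{lem:hyper}, we always have $\|L_n^Ty\|\geq\varepsilon\|L_n\|$ for $y$ in a set of $\xi$-measure at least $2/3$. At time $n=\tau$, every such $y$ satisfies
\[
|\langle x,L_n^T\cdot y\rangle|=\frac{|\langle L_nx,y\rangle|}{\|L_n^Ty\|}\leq\varepsilon .
\]
Thus $u_\tau\geq2/3$ on $\{\tau<\infty\}$, and Doob's maximal inequality gives $\Prob(\tau<\infty)\leq1/2$.

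One step increases $D$ by at most $2\ln\eta$, by \eqref{eq:sub}. Hence $D(L_n,x)\leq b:=2\ln(\eta/\varepsilon)$ for all $n\leq\tau$. Put
\[
\phi(s)=\sup_{x\in X}\Prob\Big(\sup_nD(L_n,x)>s\Big),\qquad s\geq0.
\]
If $\sup_nD(L_n,x)>b+s$, then $\tau<\infty$ and, by \eqref{eq:sub},
\[
\sup_nD(\omega_{\tau+n}\cdots\omega_{\tau+1},L_\tau\cdot x)>s.
\]
The strong Markov property gives $\phi(b+s)\leq\phi(s)/2$. So $\phi(jb)\leq2^{-j}$, and the expectation is at most $M=2b$.
\end{proof}

\begin{lemma}\label{lem:negative}
There is $N\geq1$ such that $\E\,\gamma(L_N,x)\leq-1$ for all $x\in X$.
\end{lemma}

\begin{proof}
Put $K=8M+2$. The set $O=\{h\in\R^{d\times d}:\|\wedge^2h\|<e^{-K}\|h\|^2\}$ is open, is invariant under nonzero scalars, and contains all matrices of rank one. We first show that $T=\inf\{n:L_n\in O\}$ is almost surely finite.

Let $\Gamma$ be the semigroup generated by $W$. By proximality there are $a\in\Gamma$ and $\beta\in\R\setminus\{0\}$ such that $\beta^{-j}a^j$ converges to a matrix $\pi$ of rank one. Given a matrix $h\neq0$, the ranges of the matrices $gh$, $g\in\Gamma$, span $\R^d$ by irreducibility. So some $\pi gh$ is nonzero, hence of rank one, and then $a^jgh\in O$ for large $j$. Since $O$ is open and $W$ is the support of $\mu_0$, there is $n$ such that $\Prob(L_nh'\in O)$ is bounded away from zero for $h'$ near $h$. Compactness of $\{\|h\|=1\}$ now gives $m\geq1$ and $p>0$ with
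\[
\Prob(L_nh\in O\text{ for some }n\leq m)\geq p\qquad\text{for all }h\neq0 .
\]
Applying this successively with $h=L_0,L_m,L_{2m},\dots$ gives $\Prob(T>jm)\leq(1-p)^j$.

Choose $N$ with $\Prob(T\leq N)\geq1/2$, and put $t=\min(T,N)$. By \eqref{eq:sub} and $\gamma\leq2D$,
\[
\gamma(L_N,x)\leq\ln\frac{\|\wedge^2L_t\|}{\|L_t\|^2}+2D(L_t,x)+2D(\omega_N\cdots\omega_{t+1},L_t\cdot x).
\]
The first term is nonpositive, and is less than $-K$ when $T\leq N$. Each of the other two has expectation at most $2M$, by Lemma \ref{lem:defect} and, for the last, the strong Markov property at $t$. Therefore $\E\,\gamma(L_N,x)\leq-K/2+4M=-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:contraction}]
From $\|gx\wedge gy\|\leq\|\wedge^2g\|\,\|x\wedge y\|$ we get
\begin{equation}\label{eq:lip}
\delta(g\cdot x,g\cdot y)\leq e^{(\gamma(g,x)+\gamma(g,y))/2}\,\delta(x,y).
\end{equation}
Also $|\gamma(L_n,x)|\leq4n\ln\eta$. So $Z=(\gamma(L_N,x)+\gamma(L_N,y))/2$ satisfies $\E Z\leq-1$ and $|Z|\leq c:=4N\ln\eta$; in particular $c\geq1$. Let $0<\alpha\leq1/(2c^2)$. Since $e^s\leq1+s+s^2$ for $|s|\leq1$, we have $\E e^{\alpha Z}\leq1-\alpha+\alpha^2c^2\leq1-\alpha/2$. By \eqref{eq:lip},
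\[
\E\,\delta(L_N\cdot x,L_N\cdot y)^\alpha\leq(1-\alpha/2)\,\delta(x,y)^\alpha .
\]
Define
\[
\Delta(x,y)=\frac1N\sum_{n=0}^{N-1}\E\,\delta(L_n\cdot x,L_n\cdot y)^\alpha .
\]
This is a metric bounded by $1$, and $\delta^\alpha/N\leq\Delta\leq e^c\delta^\alpha$. Averaging over one more step shifts the sum by one index, so
\[
\int_S\Delta(A\cdot x,A\cdot y)\,d\mu_0(A)\leq\Delta(x,y)-\frac{\alpha}{2N}\delta(x,y)^\alpha\leq\Big(1-\frac{\alpha}{2Ne^c}\Big)\Delta(x,y).\qedhere
\]
\end{proof}

\section{Analyticity of the Twisted Koopman Operator}\label{sec:operator}

It suffices to prove Theorem \ref{thm:main} for small $\alpha$, because $\mathcal C^{\alpha'}$ embeds continuously in $\Hol$ when $\alpha'\geq\alpha$. Fix $\alpha$, $\theta$ and $\Delta$ as in Proposition \ref{prop:contraction}. We give $\Hol$ the equivalent norm $\|f\|=\max\{\|f\|_\infty,[f]\}$, where $[f]$ is the Lipschitz constant of $f$ for $\Delta$. Then $\|f_1f_2\|\leq2\|f_1\|\|f_2\|$, and probability measures have norm one in $(\Hol)^*$. Write $\ev_x$ for evaluation at $x$, and abbreviate $z=(q,\mu)$ and $\Op=\Op_{0,\mu_0}$.

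We use three textbook facts about maps between complex Banach spaces \cite{Mujica}. Continuous polynomials and compositions of analytic maps are analytic. Locally uniform limits of analytic maps are analytic. Partial derivatives of analytic maps are analytic.

\begin{proposition}\label{prop:operator}
The map $z\mapsto\Op_z$ is analytic from $\C\times M(S)$ to the bounded operators on $\Hol$. Moreover $\Op\one=\one$, $\|\Op\|\leq1$, and
\begin{equation}\label{eq:gap}
\|\ell\Op\|\leq\theta\|\ell\|\qquad\text{for all }\ell\in(\Hol)^*\text{ with }\ell(\one)=0 .
\end{equation}
\end{proposition}

\begin{proof}
The maps $x\mapsto A\cdot x$ and $\psi_A(x)=\ln\|Ax\|$ are Lipschitz for $\delta$, and $\psi_A$ is bounded, uniformly in $A\in S$. So there is $C$ with $\|\psi_A\|\leq C$ and $\|f(A\cdot{})\|\leq C\|f\|$ for all $A\in S$. The operator
\[
Q_k(\mu)f(x)=\int_S\psi_A(x)^kf(A\cdot x)\,d\mu(A)
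\]
is therefore linear in $\mu$ and has norm at most $C(2C)^k\|\mu\|_{TV}$. Thus $\Op_{q,\mu}=\sum_{k\geq0}q^kQ_k(\mu)/k!$ is a locally uniformly convergent series of continuous polynomials.

Clearly $\Op\one=\one$ and $\|\Op f\|_\infty\leq\|f\|_\infty$. Proposition \ref{prop:contraction} gives $[\Op f]\leq\theta[f]$, so $\|\Op\|\leq1$. As $\Delta\leq1$, it also gives $\|\Op f-\Op f(x)\one\|\leq\theta\|f\|$ for any $x\in X$. Applying $\ell$ proves \eqref{eq:gap}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $R=3/(1-\theta)$. Choose the balls so that $\|\Op_z-\Op\|\leq1/(10R^2)$ for $z\in U:=U_q\times U_\mu$. On the closed set
\[
B=\{\ell\in(\Hol)^*:\ \ell(\one)=1,\ \|\ell\|\leq R\},
\]
which contains all probability measures, consider the map
\[
\Phi_z(\ell)=\frac{\ell\Op_z}{\ell(\Op_z\one)} .
\]

\begin{proposition}\label{prop:fixed}
For $z\in U$ and $\ell\in B$ we have $|\ell(\Op_z\one)-1|\leq1/2$. The map $\Phi_z$ sends $B$ into itself and has Lipschitz constant at most $1-2/R$. Its unique fixed point $\nu_z\in B$ is analytic in $z\in U$.
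\end{proposition}

\begin{proof}
Let $H=\Op_z-\Op$ and $s=\|H\|\leq1/(10R^2)$. Then $|\ell(\Op_z\one)-1|=|\ell(H\one)|\leq Rs\leq1/2$, and
\[
\Phi_z(\ell)=\ell\Op+G(\ell),\qquad G(\ell)=\frac{\ell H-\ell(H\one)\,\ell\Op}{1+\ell(H\one)} .
\]
By \eqref{eq:gap}, the map $\ell\mapsto\ell\Op$ is $\theta$-Lipschitz on $B$. Comparing with any $\ev_x$ gives $\|\ell\Op\|\leq1+\theta(R+1)\leq R-1$.

On $B$, the numerator of $G$ is bounded by $2R^2s$ and is $3Rs$-Lipschitz. The reciprocal of the denominator is bounded by $2$ and is $4s$-Lipschitz. Hence $\|G\|\leq4R^2s\leq1$, and $G$ has Lipschitz constant at most $6Rs+8R^2s^2\leq10Rs\leq1/R$. Since $\Phi_z(\ell)(\one)=1$ and $\theta+1/R=1-2/R$, the assertions about $\Phi_z$ follow.

By Banach's theorem, the iterates $\ell_n=\Phi_z^n(\ev_x)$ converge to the unique fixed point, with
\begin{equation}\label{eq:rate}
\|\ell_n-\nu_z\|\leq2R(1-2/R)^n\qquad(z\in U,\ x\in X).
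\end{equation}
Each $\ell_n$ is analytic in $z$ by Proposition \ref{prop:operator} and induction. So is the uniform limit $\nu_z$.
\end{proof}

The three parts of the theorem can now be read off from $\nu_z$.

\begin{corollary}
Parts \textup{(1)} and \textup{(2)} of Theorem \ref{thm:main} hold, with $\Lambda_\mu(q)=\Log\nu_z(\Op_z\one)$, where $\Log$ is the principal logarithm.
\end{corollary}

\begin{proof}
The function $\Lambda(z)=\Log\nu_z(\Op_z\one)$ is analytic on $U$. By induction,
\[
\ev_x\Op_z^n=\Big(\prod_{k<n}\ell_k(\Op_z\one)\Big)\ell_n .
\]
Evaluating at $\one$ shows that $\Op_z^n\one(x)\neq0$, and that its continuous logarithm vanishing at $(0,\mu_0)$ is $\sum_{k<n}\Log\ell_k(\Op_z\one)$. This sum is real when $q$ is real and $\mu\in P(S)$. Now $\Log$ is $2$-Lipschitz on the disc $|w-1|\leq1/2$, and $\|\Op_z\one\|\leq2$. Summing \eqref{eq:rate} therefore gives
\begin{equation}\label{eq:O1}
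\big|\ln\Op_z^n\one(x)-n\Lambda(z)\big|\leq4R^2\qquad(n\geq1,\ z\in U,\ x\in X).
\end{equation}
This proves (1). Differentiating in $q$ proves the first assertion of (2).

Let $\mu\in U_\mu\cap P(S)$. Then $q\mapsto\ln\Op_{q,\mu}^n\one(x)$ is the cumulant generating function of $\ln\|L_nx\|$. By \eqref{eq:O1} and Cauchy's estimates, this variable has mean $n\Lambda_\mu'(0)+O(1)$ and variance $n\Lambda_\mu''(0)+O(1)$. Hence, uniformly in $x$,
\[
\E_\mu\big[(\ln\|L_nx\|-n\Lambda_\mu'(0))^2\big]=n\Lambda_\mu''(0)+O(1).
\]
Now take $x$ uniformly distributed on the sphere and independent of $L_n$. By \eqref{eq:svd},
\[
0\leq\ln\|L_n\|-\ln\|L_nx\|\leq-\ln|\langle v_{L_n},x\rangle| .
\]
By rotation invariance, the right side has a finite $L^2$ norm depending only on $d$. Replacing $\ln\|L_nx\|$ by $\ln\|L_n\|$ thus changes the mean, and the $L^2$ distance to $n\Lambda_\mu'(0)$, by $O(1)$. It follows that $\lambda_\mu=\Lambda_\mu'(0)$ and $\sigma_\mu^2=\Lambda_\mu''(0)$.
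\end{proof}

\begin{corollary}
Part \textup{(3)} of Theorem \ref{thm:main} holds, with $\nu_\mu=\nu_{(0,\mu)}$.
\end{corollary}

\begin{proof}
Analyticity is part of Proposition \ref{prop:fixed}. Since $\Op_{0,\mu}\one=\mu(S)\one$, the fixed point equation reads $\nu_\mu\Op_{0,\mu}=\mu(S)\nu_\mu$. If $\mu\in U_\mu\cap P(S)$, every $\mu$-stationary probability measure lies in $B$ and is fixed by $\Phi_{(0,\mu)}$, so it agrees with $\nu_\mu$ on $\Hol$. Such a measure exists, and it is unique because $\Hol$ is dense in the continuous functions.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADM} A. Amorim, M. Dur\~aes and A. Melo, \emph{Analyticity of the Lyapunov exponents of random products of matrices}, Ergodic Theory Dynam. Systems \textbf{46} (2026), 1653--1679; arXiv:2501.19286.

\bibitem{BM} P. G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678 (2026).

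\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, Boston, 1985.

\bibitem{CDK} A. Cai, P. Duarte and S. Klein, \emph{Analyticity of the Lyapunov exponents}, arXiv:2612.28389 (2026).

\bibitem{CGLR} C. Chalhoub, V. P. H. Goverse, J. S. W. Lamb and M. Rasmussen, \emph{Analytic dependence of the Lyapunov moment function and the projective stationary measure for random matrix products}, arXiv:2512.05034 (2025).

\bibitem{Furstenberg} H. Furstenberg, \emph{Noncommuting random products}, Trans. Amer. Math. Soc. \textbf{108} (1963), 377--428.

\bibitem{FK} H. Furstenberg and H. Kesten, \emph{Products of random matrices}, Ann. Math. Statist. \textbf{31} (1960), 457--469.

\bibitem{GR} Y. Guivarc'h and A. Raugi, \emph{Fronti\`ere de Furstenberg, propri\'et\'es de contraction et th\'eor\`emes de convergence}, Z. Wahrsch. Verw. Gebiete \textbf{69} (1985), 187--242.

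\bibitem{JN} F. John and L. Nirenberg, \emph{On functions of bounded mean oscillation}, Comm. Pure Appl. Math. \textbf{14} (1961), 415--426.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, New York, 1966.

\bibitem{Kloeckner} B. Kloeckner, \emph{Effective perturbation theory for linear operators}, arXiv:1703.09425 (2017).

\bibitem{LePage} \'E. Le Page, \emph{Th\'eor\`emes limites pour les produits de matrices al\'eatoires}, in Probability Measures on Groups, Lecture Notes in Math. 928, Springer, 1982, 258--303.

\bibitem{Maher} J. Maher, \emph{Exponential decay in the mapping class group}, J. Lond. Math. Soc. \textbf{86} (2012), 366--386; arXiv:1104.5543.

\bibitem{Mujica} J. Mujica, \emph{Complex Analysis in Banach Spaces}, North-Holland, Amsterdam, 1986.

\bibitem{Peneau} A. P\'eneau, \emph{Limit theorems for a strongly irreducible product of independent random matrices under optimal moment assumptions}, arXiv:2408.11474 (2024).

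\bibitem{Peres} Y. Peres, \emph{Analytic dependence of Lyapunov exponents on transition probabilities}, in Lyapunov Exponents (Oberwolfach, 1990), Lecture Notes in Math. 1486, Springer, 1991, 64--80.

\bibitem{Rosenbloom} P. Rosenbloom, \emph{Perturbation of linear operators in Banach spaces}, Arch. Math. \textbf{6} (1955), 89--101.

\bibitem{Ruelle} D. Ruelle, \emph{Analycity properties of the characteristic exponents of random matrix products}, Adv. in Math. \textbf{32} (1979), 68--80.

\bibitem{Rugh} H. H. Rugh, \emph{Cones and gauges in complex spaces: spectral gaps and complex Perron--Frobenius theory}, Ann. of Math. \textbf{171} (2010), 1707--1752.

\bibitem{Thiam} A. Thiam, \emph{Quantitative analyticity for Lyapunov exponents of random products of matrices with explicit polydiscs and Cauchy coefficient bounds}, arXiv:2604.25168 (2026).

\end{thebibliography}

\end{document}
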